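\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\rd}{{\rm d}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\sT}{{\mathscr T}_{\rm s,r}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the saddlepoint characterization\\
of sharp iid prophet inequalities for single threshold rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $n$ independent, identically distributed, non--negative and integrable
random variables is selected by a single threshold rule, which breaks ties at
random and takes the last observation if it has accepted no earlier one.
Goldenshluger, Malinovsky and Zeevi expressed the worst--case competitive ratio of
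the best such rule, and its worst--case regret for variables in $[0,1]$, as the
values of two zero--sum games on the unit square. We give a short self--contained
proof of both identities, for every $n$ and with no continuity assumption. It uses
a one--line derivation of a known formula for the tail of the selected value, the
inverse transform, and one monotonicity property of the ratio kernel. For
$n\geq 2$ we also determine the sharp ratio from a scalar equation and show that
no distribution attains it.
\end{abstract}

\section{Introduction}

A prophet inequality bounds the loss that comes from choosing among observations
one at a time instead of seeing them all in advance. The main theorem of
\citet{GMZ} identifies the best constants in such inequalities, for single
threshold rules and a fixed horizon, with the values of two explicit games. The
purpose of this note is to simplify its proof. We first describe the setting.

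\paragraph{Optimal stopping.}
Let $X_1,\ldots,X_n$ be independent and identically distributed (iid)
non--negative random variables with distribution function $F$ and finite mean.
Given $\theta\geq0$ and $p\in[0,1]$, let $\xi_1,\ldots,\xi_n$ be iid
Bernoulli$(p)$ variables, independent of the observations, and put
\[
 E_k:=\{X_k>\theta\}\cup\{X_k=\theta,\ \xi_k=1\}.
\]
The rule $\tau_p(\theta)$ stops at the first $k\leq n-1$ for which $E_k$ occurs,
and at $n$ if there is no such $k$. The class of all these rules is denoted by
$\sT$. The best reward in this class and the reward of the prophet are
\[
 V_n^*(F):=\sup_{\tau\in\sT}\bE X_\tau,\qquad M_n(F):=\bE\max_{1\leq k\leq n}X_k .
\]

\paragraph{Sharp constants.}
Let $\cF_{[0,1]}$ be the set of all distributions on $[0,1]$. Let
$\cF_{[0,\infty)}$ be the set of distributions on $[0,\infty)$ with finite
positive mean; these are the standing assumptions of \citet{GMZ}. The
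{\em worst--case competitive ratio} and the {\em worst--case regret} are
\begin{equation}\label{eq:constants}
 \cR_n^*:=\inf_{F\in\cF_{[0,\infty)}}\frac{V_n^*(F)}{M_n(F)},\qquad
 \cA_n^*:=\sup_{F\in\cF_{[0,1]}}\big\{M_n(F)-V_n^*(F)\big\}.
\end{equation}

\paragraph{Prophet inequalities for single threshold rules.}
The analogous constants for unrestricted stopping rules were studied by
\citet{HK}. \citet{SC} showed that one threshold without randomization secures
half of the prophet's reward. For iid observations the fraction rises to $1-1/e$
if $F$ is continuous or ties are randomized \citep{CFHOV,EHKS}.
\citet[Theorem~2]{GMZ} characterized both constants in \eqref{eq:constants} for
each $n$, and \citet{Kleiner} then solved the game for $\cA_n^*$.

Comparing a rule with the prophet level by level, through tail probabilities, is
an established method; see \citet{CSZ} and the type coverage problem of
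\citet{JMZ}. \citet{Kleiner} applies it to the present class of rules, and his
paper is the closest to this one.

\paragraph{Main contributions.}
We prove both parts of the characterization, stated below as
Theorem~\ref{th:main}. The whole proof is Section~\ref{sec:proofs}, and it quotes
no result on stopping or on games. Its three steps replace longer or missing steps
in the earlier arguments.
\begin{itemize}
\item[(i)] The events $E_k$ and $\{X_k>t\}$ are nested. This gives the kernels at
once, in place of a reward formula followed by a Stieltjes change of variables, or
a coupling with uniform variables.
\item[(ii)] The right--continuous quantile function of a law on $[0,1]$ is itself
a distribution function. So every strategy of the adversary in the regret game
comes from some $F$, and the game need not be solved.
\item[(iii)] A monotonicity property of the ratio kernel lets the same
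construction serve for the ratio. It also covers strategies with an atom at $1$,
which the original proof does not discuss.
\end{itemize}
Three corollaries for $n\geq2$ are included, none of which is needed for the
theorem. They give the minimax interchange, a scalar equation for $\cR_n^*$, and a
one--sided error bound for the discretized ratio game.

\paragraph{Notation.}
We write $S(x):=1+x+\cdots+x^{n-1}$, so that $1-x^n=(1-x)S(x)$. Empty sums are
zero, $0^0=1$, and $\delta_y$ is the unit mass at $y$.

\paragraph{Organization.}
Section~\ref{sec:rules} states the tail formula, and Section~\ref{sec:discussion}
reviews the earlier proofs. The main theorem is stated in Section~\ref{sec:game}
and applied to the ratio constant in Section~\ref{sec:computation}. The theorems
are proved in Section~\ref{sec:proofs}.

\section{Single threshold stopping rules}\label{sec:rules}

The {\em rejection probability} of $\tau_p(\theta)$ is
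$x:=1-\bP(E_1)=pF(\theta-)+(1-p)F(\theta)$. For $x,y\in[0,1]$ define
\begin{equation}\label{eq:B}
 B(x,y):=\sum_{k=1}^{n-1}x^{k-1}\min\{1-x,\,1-y\}+x^{n-1}(1-y).
\end{equation}

\begin{theorem}\label{th:tail}{\rm\textbf{(Tail of the selected value)}}
Let $n\geq1$, and let $F$ be a distribution on $[0,\infty)$ with finite mean. If
$\tau\in\sT$ has rejection probability $x$, then
\begin{equation}\label{eq:tail}
 \bP\{X_\tau>t\}=B(x,F(t)),\qquad t\geq0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:VM}
 V_n^*(F)=\sup_{0\leq x\leq1}\int_0^\infty B(x,F(t))\,\rd t,\qquad
 M_n(F)=\int_0^\infty[1-F^n(t)]\,\rd t .
\end{equation}
\end{theorem}

\begin{remark}
Formula \eqref{eq:tail} is not new. For $F\in\cF_{[0,1]}$ it appears in the proof
of Lemma~2.2 of \citet{Kleiner}. Only its derivation is shortened here.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{The proof of Goldenshluger, Malinovsky and Zeevi}

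\citet{GMZ} first compute $\bE X_\tau$ in terms of $\theta$, $p$, the atom of $F$
at $\theta$ and the expected excess over $\theta$ (their Theorem~1). They then
parametrize the rule through the quantile function $F^\leftarrow$ and convert the
reward into a Stieltjes integral against $\rd F^\leftarrow$. For the ratio they
finally normalize $M_n(F)$ and take $\rd\mu(y)=(1-y^n)\,\rd F^\leftarrow(y)$ as the
adversary's strategy. In our proof the reward formula and its conversion
disappear, because \eqref{eq:B} already lists, term by term, the ways in which
$X_\tau$ can exceed a level.

The substitution above never produces an atom at $1$, although the game allows
one. This case needs an argument: by Corollary~\ref{cor:ratio}, for $n\geq2$ no
strategy without such an atom is optimal.

\subsection{Results of Kleiner}

\citet{Kleiner} studies the regret. He couples the observations and the
tie--breaking coins with uniform variables (his Lemma~2.1), and then writes the
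regret as an integral against the law of $F(T)$ with $T$ uniform (his Lemma~2.2).
We use the same law. He quotes the game representation from \citet{GMZ}, but his
solution of the game also proves the regret half independently. That route
convexifies the kernel, maximizes its two branches, balances the maxima, and
realizes the optimal two--point strategy by a distribution (his Lemmas~3.1, 4.1,
4.2 and Theorem~5.1). It gives more than the representation. For the
representation itself, one inversion replaces these steps.

\section{Game--theoretic characterization}\label{sec:game}

The two payoff kernels on $[0,1]^2$ are
\begin{equation}\label{eq:kernels}
 R(x,y):=\begin{cases}\dfrac{1-x^{n-1}y}{1-y^n},& y<x,\\[3mm]
 \dfrac{S(x)}{S(y)},& y\geq x,\end{cases}
 \qquad
 A(x,y):=\begin{cases}y\,(x^{n-1}-y^{n-1}),& y<x,\\[2mm]
 (1-y)\,[S(y)-S(x)],& y\geq x.\end{cases}
\end{equation}
These are the kernels of \citet{GMZ}, with $(1-y)/(1-y^n)$ read as $1/n$ at $y=1$.
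Both take values in $[0,1]$. Since $B(x,y)$ equals $1-x^{n-1}y$ for $y<x$ and
$(1-y)S(x)$ for $y\geq x$, on the whole square
\begin{equation}\label{eq:link}
 B(x,y)=(1-y^n)R(x,y)=1-y^n-A(x,y).
\end{equation}
For probability measures $\lambda,\mu$ on $[0,1]$ put
$\bar R(\lambda,\mu):=\iint R(x,y)\,\rd\lambda(x)\,\rd\mu(y)$, and define
$\bar A$ likewise.

\begin{theorem}\label{th:main}
{\rm\textbf{(Saddlepoint characterization; Goldenshluger, Malinovsky and Zeevi)}}
For every $n\geq1$,
\begin{align}
 \cR_n^*&=\inf_\mu\sup_\lambda\bar R(\lambda,\mu),\label{eq:ratio}\\
 \cA_n^*&=\sup_\mu\inf_\lambda\bar A(\lambda,\mu),\label{eq:regret}
\end{align}
where $\lambda$ and $\mu$ range over all probability measures on $[0,1]$.
\end{theorem}

\citet{GMZ} interchange the infimum and the supremum by appealing to minimax
theorems for infinite games. A direct argument is available, and it shows that the
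decision maker needs only one rejection probability. We take the concavity in
$x^{n-1}$ from \citet[Lemma~3.1]{Kleiner}, who credits the reduction to
\citet{JMZ} and proves the regret case. The interval argument is the
one--dimensional case of the method of \citet{BKS} for convex games.

\begin{corollary}\label{cor:minimax}{\rm\textbf{(Interchange with a pure strategy)}}
For $n\geq2$,
\[
 \cR_n^*=\sup_\lambda\inf_\mu\bar R(\lambda,\mu)=\max_x\inf_y R(x,y),\qquad
 \cA_n^*=\inf_\lambda\sup_\mu\bar A(\lambda,\mu)=\min_x\sup_y A(x,y).
\]
\end{corollary}

\begin{proof}
Let $K$ be $R$ or $-A$, and let $v:=\inf_\mu\sup_x\int K(x,y)\,\rd\mu(y)$. By
Theorem~\ref{th:main} and the inequality $\sup\inf\leq\inf\sup$, it suffices to
find $x$ with $K(x,y)\geq v$ for all $y$.

By \eqref{eq:B}, $B(x,y)=\min\{1-x^{n-1}y,\,(1-y)S(x)\}$. Both entries are concave
in $z=x^{n-1}$, and so is $R(x,1)=S(x)/n$. By \eqref{eq:link}, each function
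$f_y(z):=K(z^{1/(n-1)},y)$ is therefore continuous and concave on $[0,1]$. Thus
$I_y:=\{z:f_y(z)\geq v\}$ is a compact interval, and the choice $\mu=\delta_y$
shows that it is not empty.

Suppose that some $z_0$ lies strictly to the right of $I_y$ and strictly to the
left of $I_{y'}$. Supporting lines of $f_y$ and $f_{y'}$ at $z_0$ take values
below $v$ there, and their slopes are negative and positive respectively. Some
convex combination of these lines is then a constant smaller than $v$. It
dominates the same combination of $f_y$ and $f_{y'}$, contrary to the definition
of $v$. Hence the intervals meet pairwise, and the supremum of their left
endpoints belongs to all of them.
\end{proof}

\section{Computation of the ratio constant}\label{sec:computation}

\citet{Kleiner} obtains $\cA_n^*$ by balancing the two branches of $A$. The same
idea applies to $R$, but here there is no least favorable distribution.

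\begin{corollary}\label{cor:ratio}{\rm\textbf{(The sharp ratio)}}
Let $n\geq2$ and $\eta(x):=x\,S(x)^{-1/(n-1)}$. The equation
\begin{equation}\label{eq:root}
 n-S(x)=(n-1)\,x^{n-1}\eta(x)
\end{equation}
has a unique root $x_n\in(0,1)$, and $\cR_n^*=S(x_n)/n$. No $\mu$ with
$\mu(\{1\})=0$ attains the infimum in \eqref{eq:ratio}, and no
$F\in\cF_{[0,\infty)}$ attains the infimum in \eqref{eq:constants}.
\end{corollary}

\begin{proof}
On $[0,1]$ the left side of \eqref{eq:root} decreases strictly from $n-1$ to $0$.
The right side increases strictly from $0$, because $x^{n-1}/S(x)$ does. This
gives $x_n$. Put $\rho:=S(x_n)/n<1$ and $y_n:=\eta(x_n)<x_n$.

The strictly convex function $g(y):=1-x_n^{n-1}y-\rho(1-y^n)$ satisfies
$g'(y_n)=0$ by the definition of $\eta$, and then $g(y_n)=0$ by \eqref{eq:root}.
Now $R(x_n,y)$ equals $\rho+g(y)/(1-y^n)$ for $y<x_n$ and $n\rho/S(y)$ for
$y\geq x_n$. Hence $R(x_n,y)\geq\rho$, with equality exactly at $y=y_n$ and $y=1$.
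On the other hand, $R(x,1)\leq\rho$ for $x\leq x_n$, and $R(x,y_n)\leq\rho$ for
$x\geq x_n$. Corollary~\ref{cor:minimax} gives $\cR_n^*=\rho$.

A minimizing $\mu$ satisfies $\int R(x_n,y)\,\rd\mu(y)\leq\rho$, so it is carried
by $\{y_n,1\}$. It is not $\delta_{y_n}$, since $R(y_n,y_n)=1$. So it has an atom
at $1$. The last claim follows from \eqref{eq:muF} below, where $\mu_F(\{1\})=0$.
\end{proof}

\begin{remark}
For $n=2$ we get $x_2=1/\sqrt2$ and $\cR_2^*=(2+\sqrt2)/4$. For $n=10$ the root
lies between $0.9164$ and $0.9165$, so $0.696<\cR_{10}^*<0.697$. This disagrees
with the numerical value $0.6698$ in Table~1 of \citet{GMZ}.
\end{remark}

Let $\cR_{n,N}^*$ be the value of the ratio game when both players are restricted
to mixtures of the points $1/N,\ldots,(N-1)/N$. The monotonicity used in the proof
of Theorem~\ref{th:main} also bounds this value.

\begin{corollary}\label{cor:grid}{\rm\textbf{(A one--sided discretization bound)}}
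For $n,N\geq2$ one has $\cR_n^*\geq\cR_{n,N}^*-(n-1)/N$.
\end{corollary}

\begin{proof}
For $y\in[0,1]$ let $y'$ be the largest of the points $0,1/N,\ldots,(N-1)/N$ that
does not exceed $y$. By \eqref{eq:monotone} below, and since $S'\leq(n-1)S$ and
$0\leq R\leq1$,
\[
 R(x,y)\geq\frac{S(y')}{S(y)}\,R(x,y')\geq e^{-(n-1)/N}R(x,y')
 \geq R(x,y')-\frac{n-1}{N}.
\]
As $R(x,0)=1$, the resulting bound remains valid if $y'=0$ is replaced by $1/N$.
Integrate it against any $\mu$, maximize over $x$ in the grid, and apply
\eqref{eq:ratio}.
\end{proof}

\citet[Theorem~4(ii)]{GMZ} give this bound for $n\geq4$ with the larger error
$\frac{n-1}{2N}[(1-e^{-1})^2-\frac1{n-1}]^{-1}$, using one lemma on the support of
an optimal $\lambda$ and another on Lipschitz constants. Their other statements on
discretization are neither used nor reproved here.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:tail}}

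The event $\{X_k>t\}$ contains $E_k$ if $t<\theta$, and is contained in $E_k$ if
$t\geq\theta$. Their intersection therefore has probability $\min\{1-x,1-F(t)\}$.
The rule reaches time $k$ with probability $x^{k-1}$, independently of
$(X_k,\xi_k)$. Summing over the time of stopping,
\[
 \bP\{X_\tau>t\}=\sum_{k=1}^{n-1}x^{k-1}\min\{1-x,1-F(t)\}+x^{n-1}[1-F(t)]
 =B(x,F(t)).
\]
Every $x\in[0,1)$ is the rejection probability of some rule, since the intervals
$[F(\theta-),F(\theta)]$, $\theta\geq0$, cover $[0,1)$. The value $x=1$ adds
nothing, since $B(1,y)=1-y=B(0,y)$. Integrating the tails of $X_\tau$ and of
$\max_kX_k$ gives \eqref{eq:VM}. \qed

\subsection{Proof of Theorem~\ref{th:main}}

The payoffs are averages over $\lambda$, so the inner optimization in
\eqref{eq:ratio} and \eqref{eq:regret} may be taken over points $x\in[0,1]$.

\medskip
1$^0$. {\em The regret.} For $F\in\cF_{[0,1]}$ let $\nu_F$ be the law of $F(T)$,
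where $T$ is uniform on $(0,1)$. The integrands in \eqref{eq:VM} vanish for
$t\geq1$, so by \eqref{eq:link}
\[
 M_n(F)-V_n^*(F)=\inf_x\int A(x,y)\,\rd\nu_F(y).
\]
Every probability measure $\nu$ on $[0,1]$ is some $\nu_F$. Indeed, its quantile
function $F(t):=\inf\{y:\nu([0,y])>t\}$, $0\leq t<1$, is non--decreasing and right
continuous with values in $[0,1]$, and $F(T)$ has law $\nu$. Extended by $0$ for
$t<0$ and by $1$ for $t\geq1$, it is a distribution function in $\cF_{[0,1]}$.
This proves \eqref{eq:regret}.

\medskip
2$^0$. {\em The ratio: lower bound.} Write $r(\mu):=\sup_x\int R(x,y)\,\rd\mu(y)$.
For $F\in\cF_{[0,\infty)}$ let $\mu_F$ be the law of $F(W)$, where $W$ has density
$[1-F^n(t)]/M_n(F)$ on $[0,\infty)$. By \eqref{eq:VM} and \eqref{eq:link},
\begin{equation}\label{eq:muF}
 V_n^*(F)/M_n(F)=r(\mu_F).
\end{equation}
Hence $\cR_n^*\geq\inf_\mu r(\mu)$.

\medskip
3$^0$. {\em The ratio: upper bound.} For $y<1$,
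\[
 S(y)R(x,y)=\frac{B(x,y)}{1-y}
 =\sum_{k=1}^{n-1}x^{k-1}\min\Big\{\frac{1-x}{1-y},\,1\Big\}+x^{n-1}.
\]
This is non--decreasing in $y$ and at most $S(x)=S(1)R(x,1)$. Therefore
\begin{equation}\label{eq:monotone}
 S(y')R(x,y')\leq S(y)R(x,y),\qquad 0\leq y'\leq y\leq1,\quad 0\leq x\leq 1 .
\end{equation}
Fix $c\in(0,1)$. As $S(cy)\geq c^{n-1}S(y)$, it follows that
$R(x,cy)\leq c^{1-n}R(x,y)$ on the whole square.

Given $\mu$, let $\mu_c$ be its image under $y\mapsto cy$. It is carried by
$[0,c]$, so $\rd\nu(y):=a\,(1-y^n)^{-1}\rd\mu_c(y)$ is a probability measure for a
suitable $a>0$. By 1$^0$, $\nu=\nu_F$ for some $F\in\cF_{[0,1]}$. For this $F$ we
have $M_n(F)=a>0$ and $\rd\mu_F(y)=a^{-1}(1-y^n)\,\rd\nu_F(y)=\rd\mu_c(y)$. By
\eqref{eq:muF},
\[
 \cR_n^*\leq r(\mu_c)=\sup_x\int R(x,cy)\,\rd\mu(y)\leq c^{1-n}\,r(\mu).
\]
Letting $c\uparrow1$ and taking the infimum over $\mu$ proves \eqref{eq:ratio}.
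\qed

\begin{thebibliography}{9}

\bibitem[Bohnenblust et~al.(1950)]{BKS}
Bohnenblust, H.~F., Karlin, S. \& Shapley, L.~S. (1950). Games with continuous,
convex pay-off. In {\em Contributions to the Theory of Games I}, Annals of
Mathematics Studies 24, Princeton University Press, 181--192.

\bibitem[Correa et~al.(2021a)]{CFHOV}
Correa, J., Foncea, P., Hoeksma, R., Oosterwijk, T. \& Vredeveld, T. (2021a).
Posted price mechanisms and optimal threshold strategies for random arrivals.
{\em Mathematics of Operations Research} {\bf 46}, 1452--1478.

\bibitem[Correa et~al.(2021b)]{CSZ}
Correa, J., Saona, R. \& Ziliotto, B. (2021b). Prophet secretary through blind
strategies. {\em Mathematical Programming} {\bf 190}, 483--521.

\bibitem[Ehsani et~al.(2018)]{EHKS}
Ehsani, S., Hajiaghayi, M., Kesselheim, T. \& Singla, S. (2018). Prophet secretary
for combinatorial auctions and matroids. In {\em Proceedings of the 29th ACM--SIAM
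Symposium on Discrete Algorithms}, 700--714.

\bibitem[Goldenshluger et~al.(2024)]{GMZ}
Goldenshluger, A., Malinovsky, Y. \& Zeevi, A. (2024). Optimal single threshold
stopping rules and sharp prophet inequalities. arXiv:2404.12949.

\bibitem[Hill \& Kertz(1982)]{HK}
Hill, T.~P. \& Kertz, R.~P. (1982). Comparisons of stop rule and supremum
expectations of i.i.d.\ random variables. {\em Annals of Probability} {\bf 10},
336--345.

\bibitem[Jiang et~al.(2022)]{JMZ}
Jiang, J., Ma, W. \& Zhang, J. (2022). Tightness without counterexamples: a new
approach and new results for prophet inequalities. arXiv:2205.00588.

\bibitem[Kleiner(2026)]{Kleiner}
Kleiner, I. (2026). Exact finite-horizon difference prophet inequalities for
randomized single-threshold rules. arXiv:2611.38122.

\bibitem[Samuel-Cahn(1984)]{SC}
Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for
independent nonnegative random variables. {\em Annals of Probability} {\bf 12},
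1213--1216.

\end{thebibliography}

\end{document}
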